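\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hyp}[theo]{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathbb{A}}
\def\T{\mathbb{T}}
\def\I{\mathbb{I}}
\def\D{\mathbb{D}}
\def\err{\mathcal{E}}
\def\ba{\mathbf{a}}
\def\eps{\varepsilon}

\begin{document}

\title{Dimension-free discretization rates for fixed-horizon impulse control of partially observed piecewise deterministic Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controlling a hidden continuous-time process numerically calls for two approximations, one of the state space and one of the belief space. For piecewise deterministic Markov processes (PDMPs) in dimension $d$, Cleynen and de Saporta bounded the first error by $O(n^{-1/d})$ for $n$ grid points, assuming Lipschitz dynamics, boundedly many jumps and no boundary jumps. We keep their fixed horizon, fixed starting point, finite decision set, bounded costs and bounded scalar signal observed in additive noise, and we remove these three conditions on the dynamics. For a compactly supported Lipschitz noise density, we build $n$-state models whose error, uniformly over policies, is $O(n^{-3/2})$ up to logarithms in every dimension. This exponent is optimal for that error. For Gaussian noise the error decreases faster than any power of $n$. For noises such as the Gaussian or truncated Gaussian, we then solve a given $n$-state model to accuracy $\eps$ with a number of arithmetic operations and polynomial root extractions that is polynomial in $n$ and $\log(1/\eps)$. Finally, we bound the loss of the resulting strategy and, under Lipschitz conditions, that of the original candidate strategy, which was an open problem. The constants, the powers of logarithms and the degree of the operation count grow quickly with the horizon.
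\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A physician who follows a patient and an engineer who inspects a machine face the same task. Each must decide repeatedly what to do and when to look again, on the basis of a few imprecise measurements. Every decision changes both the evolution of the system and the information available later. Such problems rarely have explicit solutions, so one needs to know how large a finite model must be to represent them, and how much work it takes to solve that model.

This paper studies both questions for piecewise deterministic Markov processes (PDMPs), which follow a deterministic flow between jumps \cite{Davis93}. Their impulse control under perfect observation goes back to Costa and Davis \cite{CD89}. Problems with noisy positions and observed jump times are treated in \cite{BL18,BdSD13}.

Impulse control with hidden jump times was addressed by Cleynen and de Saporta \cite{CdS}. They write it as a partially observed Markov decision process (POMDP) with $N$ stages, and project first the state and then the filter on finite grids. Their two main theorems bound the errors on the value function by multiples of the cell diameters. With $n$ points in dimension $d$, the first bound is of order $n^{-1/d}$. The second requires a covering of the belief space, whose size is exponential in $n$. The proofs need Lipschitz local characteristics, a deterministic bound on the number of jumps, the absence of boundary jumps and a positive lower bound on the noise density. (An earlier version of \cite{CdS} considers boundary jumps in a special four-mode model.) The authors also propose a strategy and leave its near-optimality open.

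Related results exist for general POMDPs. Finite belief models are asymptotically optimal under continuity conditions \cite{SYL}. For Lipschitz kernels, Kara, Bayraktar and Y\"uksel \cite{KBY} and Demirci, Kara and Y\"uksel \cite{DKY} bound the loss of policies computed from a quantized state space. Their bounds are again linear in the cell diameter. Sampled trajectory trees \cite{KMN} and particle beliefs \cite{Lim} avoid the dependence on $d$, at the Monte Carlo rate $n^{-1/2}$. For the dynamic programming step, multilevel methods evaluate nested expectations of fixed depth to accuracy $\eps$ at a cost close to $\eps^{-2}$ \cite{SHK,SW}. Costs polynomial in $\log(1/\eps)$ are known for volumes of semi-algebraic sets \cite{LMS} and for certain multistage linear programs of fixed dimension and horizon \cite{FGL}.

Our first contribution is a first discretization whose rate depends on the smoothness of the noise and not on the dynamics. For a compactly supported noise density of smoothness $s$, the error is $n^{-s-1/2}$ up to logarithms, uniformly over policies. This gives $n^{-3/2}$ for Lipschitz densities, which improves on both $n^{-1/d}$ and $n^{-1/2}$ in every dimension. We prove that the exponent is optimal for this uniform error. For Gaussian noise, $O(\log^{N-1}(1/\eps))$ points give accuracy $\eps$. Our second contribution replaces the belief grid by polynomial cells adapted to the switching surfaces of the optimal decisions. For fixed $N$ and the usual piecewise analytic noises, the cost becomes polynomial in $n$ and $\log(1/\eps)$. Our third contribution is a bound on the loss of the resulting strategy, and of the strategy of \cite{CdS} under weaker assumptions than theirs.

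These rates have limits. They concern a fixed horizon, and we show that $n$ must sometimes be exponential in $N$. The first discretization is adapted to the starting point: it controls the value functions in mean along the filter, whereas the bound of \cite{CdS} holds at every admissible belief on the grid. The operation count takes the finite model as given. Building it by simulation has the usual Monte Carlo cost.

Several tools are borrowed. Our scenarios are the trajectory trees of \cite{KMN}. We thin them by matching finitely many test functions, as in positively weighted kernel quadrature \cite{HOL}, using a deterministic version of the rounding ideas of Beck and Fiala \cite{BF} and Bansal \cite{Bansal}. The test functions form a hyperbolic cross \cite{DTU} or, for Gaussian noise, are the moments used to approximate Gaussian mixtures \cite{MWY}. The polynomial cells are an elementary, approximate form of the parametrizations of Yomdin \cite{Yomdin} and of Binyamini and Novikov \cite{BN}, built like a cylindrical algebraic decomposition \cite{BPR}. Policies are transferred from the finite model to the true one as in \cite{KBY}.

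Section~\ref{sec:statement} sets up the problem. Section~\ref{sec:strategy} contains the assumptions, the constructions and the theorems. Section~\ref{sec:examples} discusses examples and Section~\ref{sec:conclusion} concludes. The proofs are gathered in the appendix.

\section{Problem statement}\label{sec:statement}

We recall the control problem of \cite{CdS}, and then define its finite models and their error.

\subsection{Impulse control with hidden jumps}

A state $x=(m,\mathtt{x})$ consists of a mode $m$ in a finite set and a vector $\mathtt{x}$ in a Borel subset of $\R^d$. Let $E$ be the set of states. Each regime $\ell$ in a finite set $L$ comes with a flow $\Phi^\ell$, a jump intensity $\lambda^\ell$ and a jump kernel $Q^\ell$. Forced jumps at the boundary are allowed. We only ask that each regime define a non-explosive PDMP.

The horizon is $H=N\delta$, with $N\ge2$. A decision $a=(\ell,r)$ selects a regime and the lapse $r$ until the next intervention, in a set $\T\subset\{\delta,\dots,N\delta\}$ containing $\delta$. Let $P(\cdot|x,a)$ be the law at time $r$ of the process started at $x$ in regime $\ell$. At elapsed time $w<H$, the allowed decisions form a nonempty set $\A(w)$ of pairs with $r\le H-w$. At $w=H$ there is only an idle decision, which has lapse $0$, costs nothing and leaves the state unchanged. Let $\A$ be the finite set of all decisions.

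\subsection{The POMDP and its finite models}

Starting from $X_0=x_0$ and $W_0=0$, the decision $A_k=(\ell_k,r_k)\in\A(W_k)$ leads to
\[
X_{k+1}\sim P(\cdot|X_k,A_k),\qquad Y_{k+1}=F(X_{k+1})+\epsilon_{k+1},\qquad W_{k+1}=W_k+r_k .
\]
The real noises $\epsilon_k$ are independent, with common density $f$. A policy $\pi$ chooses $A_k$ as a Borel function of $(Y_1,\dots,Y_k)\in\R^k$, for $0\le k\le q$, where $q=N-1$. Set
\[
G_k=\sum_{i=k}^{q}c(X_i,A_i,X_{i+1})+C(X_N),\qquad J_\pi=\E^\pi[G_0],\qquad V=\inf_\pi J_\pi .
\]
Throughout the paper, $F$, $c$ and $C$ are bounded Borel functions, and $B=N\|c\|_\infty+\|C\|_\infty$.

A \emph{finite model with $n$ points} consists of a set $\Omega$ with $n$ elements, a location in $E$ for each element, an initial law $\bar\theta_0$, and Markov matrices $\bar P(\cdot|\cdot,a)$ on $\Omega$. Several elements may share a location. The functions $F,c,C$ are evaluated at the locations, and the noise is unchanged. Quantities attached to a finite model carry a bar. Both models have the same policies, so we can define
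\[
\err=\sup_\pi|J_\pi-\bar J_\pi| .
\]
In particular $|V-\bar V|\le\err$.

The \emph{Voronoi model} of \cite{CdS} is one example. It uses a partition of $E$ into cells $C_j\ni\omega^j$, sets $\bar P(\omega^j|x,a)=P(C_j|x,a)$, and starts from an additional point located at $x_0$.

\section{Resolution strategy and assumptions}\label{sec:strategy}

We keep the two steps of \cite{CdS} but change both. The first step relies on the fact that the likelihood of the observations is a product of translates of $f$. It therefore has the smoothness of $f$ in each variable, however irregular the hidden path may be. The second step works in the space of observation sequences, whose dimension does not grow with $n$.

\subsection{Regularity assumptions}

Each theorem says which of the following assumptions it uses.

\begin{hyp}\label{H-s}
All the densities $f(\cdot-F(x))$ are supported in one compact interval $I$. There are $s>0$ and $K_f<\infty$ such that the coefficients $\hat f(j)=\int f(y)e^{-2\pi \mathrm{i} jy/|I|}dy$, $j\in\mathbb Z$, satisfy
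\[
\sum_{|j|\ge R}|\hat f(j)|^2\le K_fR^{-2s}\qquad\text{for all }R\ge1 .
\]
\end{hyp}

A compactly supported density satisfies this with $s=1$ if it is Lipschitz, by Parseval's identity for $f'$. It does so with $s=1/2$ if it has bounded variation, since then $\hat f(j)=O(1/|j|)$.

An \emph{operation} means an exact arithmetic operation or comparison on real numbers, an evaluation of $f$, or the extraction of the complex roots of a polynomial in one variable. Polynomials are stored as full lists of coefficients. Roots are ordered and ties are broken by fixed rules, so that outputs are Borel functions of inputs.

\begin{hyp}\label{H-poly}
There is $K'_f$ such that, for each $\eta\in(0,1/2)$, one can compute in $(2+\log(1/\eta))^{K_f'}$ operations a compactly supported piecewise polynomial $\tilde f$ with $\|f-\tilde f\|_1\le\eta$.
\end{hyp}

By truncation and Taylor expansion, this holds for Gaussian, truncated Gaussian, Laplace and uniform noises.

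The last assumption serves only for the Voronoi model. States in different modes are at infinite distance, and $\|h\|_{BL}$ is the sum of the supremum norm and the Lipschitz constant of $h$.

\begin{hyp}\label{H-lip}
There are no boundary jumps. For each $\ell$, the maps $\Phi^\ell(\cdot,t):E\to E$ are Lipschitz uniformly in $t\le\max\T$, the norm $\|\lambda^\ell\|_{BL}$ is finite, and $Q^\ell$ is a bounded operator for $\|\cdot\|_{BL}$. The costs are Lipschitz in the state variables, and $x\mapsto f(\cdot-F(x))$ is Lipschitz from $E$ to $L^1(\R)$.
\end{hyp}

This follows from the assumptions of \cite{CdS}. It omits their bound on the number of jumps and their lower bound on $f$.

\subsection{Dynamic programming on the belief space}

For a law $\theta$ on $E$, write $\theta P_a=\int P(\cdot|x,a)\theta(dx)$ and
\[
p(y|\theta,a)=\int f(y-F(x'))\,\theta P_a(dx'),\qquad
\Psi(\theta,y,a)(dx')=\frac{f(y-F(x'))\,\theta P_a(dx')}{p(y|\theta,a)} .
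\]
We set $\Psi(\theta,y,a)=\theta P_a$ when the denominator is zero or infinite. The filter is given by $\Theta_0=\delta_{x_0}$ and $\Theta_{k+1}=\Psi(\Theta_k,Y_{k+1},A_k)$. The approximate filter $\bar\Theta_k$ is obtained from $\bar\theta_0$ and $\bar\Psi$, with the same observations and decisions.

The optimal costs-to-go satisfy $v_N(\theta,w)=\theta(C)$ and $v_k(\theta,w)=\min_{a\in\A(w)}U_k(\theta,w,a)$, where, for a decision $a$ with lapse $r$,
\begin{equation}\label{eq:DP}
U_k(\theta,w,a)=\iint c(x,a,x')P(dx'|x,a)\theta(dx)+\int v_{k+1}\big(\Psi(\theta,y,a),w+r\big)p(y|\theta,a)dy .
\end{equation}
Moreover $V=v_0(\delta_{x_0},0)$, see \cite[Chapter 5]{BR11}.

We shall use an unrolled form of this recursion. Let $\E^{\ba}_\theta$ be the expectation when $X_k\sim\theta$ and the fixed decisions $\ba=(a_k,\dots,a_q)$ are applied. Then
\begin{equation}\label{eq:nest}
U_k(\theta,w,a_k)=\int\min_{a_{k+1}}\cdots\int\min_{a_q}\ \E^{\ba}_\theta\Big[G_k\prod_{i=k+1}^{q}f(y_i-F(X_i))\Big]dy_q\cdots dy_{k+1},
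\end{equation}
with minima over allowed decisions and no integral if $k=q$. Indeed, the cost of a policy is the integral in $y$ of the expectation above, evaluated at the decisions $a_j=a_j(y_{k+1},\dots,y_j)$. Minimizing successively over $a_q,\dots,a_{k+1}$ gives \eqref{eq:nest}. Both formulas also hold in every finite model.

\subsection{Approximations of the value function}

\subsubsection{First discretization}

Let $\mathcal A$ be the set of allowed words $(a_0,\dots,a_q)$ and $\mathcal T$ the set of all their prefixes. A \emph{scenario} is a family of states $\sigma=(x_u)_{u\in\mathcal T}$. Let $\mu$ be the law of the scenario obtained by setting $x_\emptyset=x_0$ and drawing each $x_{ua}$ from $P(\cdot|x_u,a)$.

A finitely supported law $\nu=\sum_i\nu_i\delta_{\sigma_i}$ on scenarios defines a finite model. Its points are the pairs $(i,u)$ with $u\in\mathcal T$, and $(i,u)$ is located at the $u$-th state of $\sigma_i$. It starts at $(i,\emptyset)$ with probability $\nu_i$. Decision $a$ moves $(i,u)$ to $(i,ua)$ if $ua\in\mathcal T$, and leaves it fixed otherwise. We obtain $\nu$ by simulating many scenarios and thinning the sample with Lemma~\ref{lem:round}.

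To follow the value functions at all stages, set
\[
\err'=\max_{0\le k\le q}\ \sup_\pi\ \E^\pi\big|v_k(\Theta_k,W_k)-\bar v_k(\bar\Theta_k,W_k)\big| ,
\]
where the expectation is taken in the true model.

\begin{theo}\label{th:first}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{H-s}, there is a finite model with at most $n$ points such that
\[
\max(\err,\err')\le K\Big(\frac{(\log n)^{N-2}}{n}\Big)^{s+1/2},
\]
where $K$ depends only on $N$, $|\A|$, $B$, $s$ and $K_f$.
\item[(ii)] If the noise is centered Gaussian, there is a finite model with at most $n$ points such that
\[
\max(\err,\err')\le K\exp\big(-K^{-1}n^{1/(N-1)}\log n\big),
\]
where $K$ depends only on $N$, $|\A|$, $B$, $\|F\|_\infty$ and the variance.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:first}. The constants do not involve the dimension, the number of modes or the local characteristics. The next result shows that the exponent in (i) cannot be raised, and that an exponential dependence on the horizon cannot be avoided.

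\begin{theo}\label{th:lower}
\begin{enumerate}
\item[(i)] Let $s>0$ and $N\ge2$. There is a problem satisfying Assumption~\ref{H-s} and a constant $K$ such that, for all large $n$, every finite model with at most $n$ points has
\[
\err\ge K^{-1}n^{-s-1/2}(\log n)^{-s-7/2}.
\]
In this problem $d=1$, there is at most one jump, and the local characteristics, $F$ and the costs are Lipschitz. If $s=1$, then $f$ is Lipschitz too.
\item[(ii)] Let $N\ge3$ and $k=\lfloor (N-1)/2\rfloor$, and let $f$ be any density supported in $(-1/2,1/2)$. There is a problem with $F$ and $c$ taking values in $\{0,1\}$ and $C=0$ for which every finite model with $n$ points has $\err\ge1-\sqrt{n2^{-k}}$.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:lower}. These lower bounds concern $\err$ and not the single number $|V-\bar V|$, which may vanish by coincidence.

\subsubsection{Second discretization}

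In a finite model, replacing $f$ by $\tilde f$ makes the expectation in \eqref{eq:nest} a piecewise polynomial. We cover all but a small part of its domain by curved cells on which the last minimizing decision is constant. On each cell, the last integral is an explicit polynomial in the remaining cell coordinates. The procedure can then be repeated with one variable fewer.

\begin{theo}\label{th:second}
Suppose that Assumption~\ref{H-poly} holds. There is a deterministic algorithm which, given a finite model with $n$ points, a belief $\theta$ on $\Omega$, a stage $k\le q$, an elapsed time $w$, a decision $a\in\A(w)$ and $\eps\in(0,1/2)$, returns a number $\hat U_k(\theta,w,a)$ with
\[
|\hat U_k(\theta,w,a)-\bar U_k(\theta,w,a)|\le B\eps
\]
in at most $(n+\log(1/\eps))^K$ operations. The exponent $K$ depends only on $N$, $|\A|$ and $f$.
\end{theo}

The proof is in Appendix~\ref{app:second}. The theorem applies to every finite model, including the Voronoi model.

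\subsection{Candidate strategy}

Given approximations $\hat U_k$, let $\hat v_k=\min_{a\in\A(w)}\hat U_k$. The candidate strategy $\hat\pi$ updates $\bar\Theta_k$ with the actual observations, and selects an allowed decision that minimizes $\hat U_k$ at the current approximate belief.

\begin{theo}\label{th:policy}
Under Assumption~\ref{H-poly}, the functions $\hat U_k$ of Theorem~\ref{th:second} give
\[
|\hat v_0(\bar\theta_0,0)-V|\le\err+B\eps,\qquad 0\le J_{\hat\pi}-V\le2\err+2NB\eps .
\]
In particular, let the noise be centered Gaussian and $\eps\in(0,1/2)$. There is a finite model with at most $K(\log(1/\eps))^{N-1}$ points from which one computes $V$ within $\eps$, and each decision of an $\eps$-optimal policy, in $(2+\log(1/\eps))^K$ operations. The constant $K$ has the same dependencies as in Theorem~\ref{th:first}(ii).
\end{theo}

The strategy of \cite{CdS} uses other functions $\hat U_k$. Take a Borel set of triples $\xi=(\theta,y,w)$, where $\theta$ is a belief on $\Omega$ and $y$ is the last observation. Assume that it contains the initial triple and is stable under the filter update. Let $p_\Gamma$ be a Borel projection of this set onto a finite subset $\Gamma$ that preserves $w$. Let $\bar{\mathcal D}$ be the supremum of the $\ell^1$ distance between the belief components of $\xi$ and $p_\Gamma\xi$. Set $\hat v_N(\xi)=\bar v_N(p_\Gamma\xi)$. Define $\hat U_k(\xi,a)$ as the right side of \eqref{eq:DP} for the finite model, evaluated at $p_\Gamma\xi$, with $\hat v_{k+1}$ at the updated triple in place of $\bar v_{k+1}$.

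\begin{theo}\label{th:original}
For any finite model and any noise density, this strategy satisfies
\[
0\le J_{\hat\pi}-V\le2\err+N(N+3)B\,\bar{\mathcal D}.
\]
Under Assumption~\ref{H-lip}, a Voronoi model with cell diameters at most $\mathcal D$ has $\err\le K\mathcal D$, where $K$ does not depend on the grid.
\end{theo}

Both theorems are proved in Appendix~\ref{app:policy}. Since $\bar{\mathcal D}$ is at most $\sqrt n$ times the largest Euclidean diameter of a belief cell, Theorem~\ref{th:original} answers the question left open in \cite{CdS}.

\section{Examples}\label{sec:examples}

\subsection{Patient follow-up}

In the cancer model simulated in \cite{CdS}, the Euclidean state consists of a bounded marker and the time since the last jump. Remission and death occur when the marker reaches a threshold, so they are boundary jumps. The noise is a truncated Gaussian, whose density is discontinuous and vanishes on part of the observation range. Assumption~\ref{H-s} holds with $s=1/2$, and Assumption~\ref{H-poly} holds as well. Hence there are finite models with $\err=O(n^{-1}(\log n)^{N-2})$, and Theorem~\ref{th:policy} gives strategies with a loss of the same order. For the value $N=160$ used there, this is an asymptotic guarantee and not a practical algorithm.

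\subsection{Dynamic reliability}

Consider a system of repairable components that is monitored through one bounded indicator. The number of failures and repairs between inspections is unbounded, and the dimension grows with the number of components. Neither feature enters Theorems~\ref{th:first} and~\ref{th:policy}. Since $c$ need only be bounded and measurable, it can be the exact expected integral of a bounded downtime cost.

\section{Conclusion}\label{sec:conclusion}

For a fixed horizon and starting point, the smoothness of the observation noise alone determines a rate at which a hidden PDMP can be replaced by a finite model. For compactly supported noise of smoothness $s$, the optimal worst-case exponent for the error over all policies is $s+1/2$. For Gaussian noise, both the size of the model and the cost of solving it are polynomial in the number of digits required.

We have made no numerical experiments, and the exponent in Theorem~\ref{th:second} is large. It remains open to find the exact logarithmic factors, and conditions on the dynamics under which these rates persist with a moderate dependence on the horizon.

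\appendix
\section{Proofs of the main results}

The letter $K$ denotes constants that may change from line to line, with the dependencies allowed in the statement being proved.

\subsection{Error bounds for the first discretization}\label{app:first}

\subsubsection{Reduction to a quadrature problem}

A scenario $\sigma$ and a word $\ba\in\mathcal A$ determine a path $x_0,\dots,x_N$. Put $z_i=F(x_i)$, let $G_0,\dots,G_q$ be the costs-to-go along this path, and put $G_*=B$. For $k\in\{0,\dots,q,*\}$ and $y\in\R^q$, define
\[
\kappa_{\ba,k}(\sigma)(y)=G_k\prod_{i=1}^qf(y_i-z_i),\qquad g_{\ba,k}=\mu(\kappa_{\ba,k}),\qquad \bar g_{\ba,k}=\nu(\kappa_{\ba,k}).
\]
For two laws on scenarios, set $e(\mu,\nu)=\sum_{\ba,k}\|\mu(\kappa_{\ba,k})-\nu(\kappa_{\ba,k})\|_1$.

\begin{lem}\label{lem:reduce}
The finite model defined by $\nu$ satisfies $\max(\err,\err')\le e(\mu,\nu)$.
\end{lem}

\begin{proof}
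Let $\ba(y)$ be the word that $\pi$ produces from $y$. Then $J_\pi=\int g_{\ba(y),0}(y)dy$, and likewise for $\bar J_\pi$. This gives the bound on $\err$.

Fix $k\le q$ and a prefix $(a_0,\dots,a_{k-1})$. Let $p_k$ and $\bar p_k$ be the densities of the first $k$ observations under these decisions in the two models. Write $v_k$ and $\bar v_k$ for the values at the corresponding filters. By \eqref{eq:nest} and Bayes' formula, for almost every $(y_1,\dots,y_k)$,
\[
p_kv_k=\min_{a_k}\int\min_{a_{k+1}}\cdots\int\min_{a_q}g_{\ba,k}\,dy_q\cdots dy_{k+1},
\qquad Bp_k=\int g_{\ba,*}\,dy_{k+1}\cdots dy_q .
\]
In the second identity, $\ba$ is any completion of the prefix. The same identities hold with bars, and both sides vanish where $\bar p_k=0$. Now
\[
p_k|v_k-\bar v_k|\le|p_kv_k-\bar p_k\bar v_k|+B|p_k-\bar p_k| .
\]
Integrate, sum over prefixes, and use $|\min_au_a-\min_au'_a|\le\sum_a|u_a-u'_a|$. The right side contributes at most $e(\mu,\nu)$. The left side dominates the expectation in the definition of $\err'$, for every policy.
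\end{proof}

\subsubsection{Thinning a sample}

The next lemma is a form of iterated rounding, compare \cite{Bansal,BF}.

\begin{lem}\label{lem:round}
Let $M\ge R\ge1$ be integers and $\varphi_1,\dots,\varphi_M\in\R^{R-1}$. Let $\psi_1,\dots,\psi_M$ be vectors of norm at most $\tau$ in a real Hilbert space. There is a probability vector $(\nu_i)$ with at most $3R$ nonzero entries such that
\[
\sum_i\Big(\nu_i-\frac1M\Big)\varphi_i=0,\qquad\Big\|\sum_i\Big(\nu_i-\frac1M\Big)\psi_i\Big\|\le\tau\sqrt{2/R}.
\]
\end{lem}

\begin{proof}
Put $t^0_i=R/M$. Consider the polytope of those $t\in[0,1]^M$ that satisfy the $R$ equations $\sum t_i=R$ and $\sum(t_i-t_i^0)\varphi_i=0$. Define
\[
\Lambda(t)=\Big\|\sum_i(t_i-t^0_i)\psi_i\Big\|^2-2\tau^2\sum_it_i^2 .
\]
Suppose that a point $t$ of the polytope has $p\ge2R$ coordinates in $(0,1)$. The directions that are supported on these coordinates and preserve the equations form a space of dimension at least $p/2$. The nonnegative quadratic form $u\mapsto\|\sum u_i\psi_i\|^2$ has trace at most $p\tau^2$ on $\R^p$. It is therefore at most $2\tau^2$ at some unit vector $u$ of that space. The function $\Lambda$ is concave along $t+\R u$. So one endpoint of the feasible segment has a value of $\Lambda$ no larger than $\Lambda(t)$, and it has fewer coordinates in $(0,1)$.

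Start from $t^0$ and repeat. We reach a point $t$ with fewer than $2R$ coordinates in $(0,1)$, at most $R$ coordinates equal to $1$, and $\Lambda(t)\le\Lambda(t^0)\le0$. Since $\sum t_i^2\le R$, the vector $\nu=t/R$ has the required properties.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:first}}

Every finite model has $\err,\err'\le2B$, so we may assume that $n$ is large. Let $\mu_M$ be the empirical law of $M\ge n$ independent scenarios. Then
\[
\E\, e(\mu,\mu_M)\le KM^{-1/2}.
\]
In case (i), this holds because the functions $\kappa_{\ba,k}(\sigma)$ are supported in $I^q$ and bounded in $L^2(I^q)$. In case (ii), bound the variance at each $y$ and use that $\sup_\sigma|\kappa_{\ba,k}(\sigma)(y)|$ is integrable. Choose $M$ and a realization for which $e(\mu,\mu_M)$ is below the desired bound. By Lemma~\ref{lem:reduce}, it remains to approximate $\mu_M$.

\emph{Case (i).} Rescale so that $|I|=1$. The Fourier coefficient of $\kappa_{\ba,k}(\sigma)$ at $(j_1,\dots,j_q)$ has modulus at most $B\prod_i|\hat f(j_i)|$. Put $D_0=\{0\}$ and $D_l=\{j:2^{l-1}\le|j|<2^l\}$ for $l\ge1$. Then $|D_l|=2^l$ and $\sum_{j\in D_l}|\hat f(j)|^2\le K4^{-sl}$. For an integer $h\ge1$, consider the hyperbolic cross
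\[
\mathcal H_h=\bigcup_{l_1+\dots+l_q\le h}D_{l_1}\times\dots\times D_{l_q},\qquad|\mathcal H_h|\le K2^hh^{q-1}.
\]
Let $\varphi(\sigma)$ list the real and imaginary parts of the Fourier coefficients in $\mathcal H_h$ of all the $\kappa_{\ba,k}(\sigma)$. Let $\psi(\sigma)$ be the family of their remainders, viewed in a finite product of copies of $L^2(I^q)$. By Parseval's identity,
\[
\|\psi(\sigma)\|^2\le K\sum_{l>h}(l+1)^{q-1}4^{-sl}\le Kh^{q-1}4^{-sh}.
\]
Take $R=K_12^hh^{q-1}$, with the integer $K_1$ so large that $\varphi$ has at most $R-1$ components. Choose the largest $h$ with $3R|\mathcal T|\le n$. Lemma~\ref{lem:round} gives a law $\nu$ whose finite model has at most $n$ points, and
\[
e(\mu_M,\nu)\le K\big(h^{q-1}4^{-sh}/R\big)^{1/2}\le K2^{-(s+1/2)h}.
\]
Since $h\le\log_2n$ and $h$ is maximal, $2^{-h}\le K(\log n)^{q-1}/n$. This proves (i).

\emph{Case (ii).} Rescale so that the variance is $1$. With the Hermite polynomials $\mathrm{He}_j$,
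\[
f(y-z)=\sum_{j\ge0}f(y)\mathrm{He}_j(y)\frac{z^j}{j!},\qquad\|f\,\mathrm{He}_j\|_1\le\sqrt{j!}\,.
\]
For $|z|\le\|F\|_\infty$, the $j$-th term thus has $L^1$ norm at most $b_j=\|F\|_\infty^j/\sqrt{j!}$. Let $\varphi(\sigma)$ list the numbers $G_k\prod_iz_i^{j_i}$, for all $\ba$, all $k$ and $0\le j_1,\dots,j_q<h$. Apply Lemma~\ref{lem:round} with $\psi=0$ and $R=K_1h^q$, where $K_1$ and $h$ are chosen as before. In the expansion of $(\mu_M-\nu)(\kappa_{\ba,k})$, all terms with $\max_ij_i<h$ cancel. Therefore
\[
e(\mu_M,\nu)\le K\Big(\sum_{j\ge0}b_j\Big)^{q-1}\sum_{j\ge h}b_j\le Ke^{-(h\log h)/4}.
\]
Since $h\ge n^{1/q}/K$, this proves (ii). \qed

\subsection{Lower bounds for the first discretization}\label{app:lower}

In both examples, $L=\{0,1\}$ and $\T=\{\delta\}$. The regime does not affect the dynamics, choosing regime $\ell$ costs $\ell$, and $C=0$. Consider the policy that always chooses regime $0$, except at stage $q$ when $(Y_1,\dots,Y_q)$ lies in a given Borel set. Its cost is the probability of that set. Hence $\err$ is at least the total variation distance between the laws, in the two models under regime $0$, of any function of $(Y_1,\dots,Y_q)$.

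\subsubsection{Proof of Theorem~\ref{th:lower}(i)}

We use two classical facts.
\begin{itemize}
\item If $\sum_j\beta_j^2(\log(j+1))^{3/2}<\infty$, then $\sum_j\pm\beta_j\cos(2\pi jy)$ and $\sum_j\pm\beta_j\sin(2\pi jy)$ converge uniformly for almost all choices of signs (Paley and Zygmund, see \cite[Chapter V, Section 8]{Zyg}).
\item If $T$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(T\le\E T-t)\le e^{-t^2/(2\beta^2)}$ for $t>0$ \cite[Theorem 5.6]{BLM}.
\end{itemize}

\emph{The noise.} Let $\alpha_j=j^{-1/2}(\log(j+1))^{-3/2}$ for $j\ge1$. By the first fact, we can choose signs and $\gamma>0$ such that
\[
f_0(y)=1+\gamma\sum_{j\ge1}\pm\alpha_jj^{-s}\cos(2\pi jy)
\]
is continuous and nonnegative, and continuously differentiable if $s=1$. As $\sum\alpha_j^2<\infty$, it belongs to the periodic Sobolev space $H^s$. Take a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. Then $f=\chi f_0$ is a density. For $F$ with values in $[0,1]$, it satisfies Assumption~\ref{H-s} with $I=[-1,2]$, because multiplication by a smooth function preserves $H^s$ on the circle of length $3$.

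Given $F(X_1)=z$, the variable $Y_1\bmod1$ has density $f_0(\cdot-z)$ on $[0,1]$. In a model with at most $n$ points, its density thus belongs to the set $\mathcal M_n$ of mixtures of $n$ translates of $f_0$. Below, norms are taken on $[0,1]$. Parseval's identity gives $\|f_0(\cdot-z)-f_0(\cdot-z')\|_1\le K|z-z'|^{\min(s,1)}$. By rounding locations and weights, we obtain an $n^{-s-1}$-net of $\mathcal M_n$ in $L^1$ with at most $n^{Kn}$ elements.

\emph{The process.} Let $Z(z)=\sum_j\xi_j\alpha_j\cos(2\pi jz)$, where the $\xi_j$ are independent standard Gaussians. Conditioning on the $|\xi_j|$ and using the first fact shows that $Z$ is almost surely continuous. Fix $\gamma'>0$ such that the event $\{\gamma'\|Z\|_\infty\le1\}$ has positive probability.

On this event, define a PDMP with two modes, a constant flow and $F(m,\mathtt x)=\mathtt x\in[0,1]$. It starts at $(0,0)$ and jumps at rate $1/\delta$ to mode $1$, at a position with density $1+\gamma'Z$. It never jumps again. The density of $Y_1\bmod1$ is
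\[
h=e^{-1}f_0+(1-e^{-1})f_0*(1+\gamma'Z)=h_0+\sum_j\xi_jb_j\cos(2\pi j\,\cdot),
\]
where $h_0$ is deterministic and $|b_j|$ is a positive constant times $j^{-s-1}(\log(j+1))^{-3}$. We use this formula to define $h$ outside the event as well.

\emph{Distance to the mixtures.} Fix $u\in L^1$ and an integer $R\ge1$. Condition on the $\xi_j$ with $j\notin(R,2R]$, and put $S=\sum_{R<j\le2R}\xi_jb_j\cos(2\pi j\,\cdot)$. Since $S$ is symmetric, the conditional mean of $\|h-u\|_1$ is at least
\[
\E\|S\|_1=\sqrt{\tfrac2\pi}\int_0^1\Big(\sum_{R<j\le2R}b_j^2\cos^2(2\pi jy)\Big)^{1/2}dy
\ge\Big(\tfrac2\pi\Big)^{3/2}|b_{2R}|\sqrt R\ge\tfrac12|b_{2R}|\sqrt R .
\]
Here we used the Cauchy--Schwarz inequality and $\int_0^1|\cos(2\pi jy)|dy=2/\pi$. As a function of the remaining $\xi_j$, the norm $\|h-u\|_1$ is Lipschitz with constant $|b_R|\le K|b_{2R}|$. The second fact gives
\[
\mathbb P\big(\|h-u\|_1\le\tfrac14|b_{2R}|\sqrt R\big)\le e^{-R/K}.
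\]
Take $R=\lceil K_2n\log n\rceil$ with $K_2$ large. A union bound over the net and the Borel--Cantelli lemma show that, almost surely, for all large $n$,
\[
\inf_{u\in\mathcal M_n}\|h-u\|_1\ge\tfrac14|b_{2R}|\sqrt R-n^{-s-1}\ge K^{-1}n^{-s-1/2}(\log n)^{-s-7/2}.
\]
Fix a realization with this property and with $\gamma'\|Z\|_\infty\le1$. The error $\err$ is at least half of the left side. \qed

\subsubsection{Proof of Theorem~\ref{th:lower}(ii)}

The Euclidean variable is a clock. At time $\delta/2$, a boundary jump selects a mode $u$ uniformly in $\{0,1\}^k$. Define $F$ so that its values at times $\delta,\dots,2k\delta$ spell the word $u$ twice. These values are recovered by rounding the observations.

In a finite model, the two recovered words are conditionally independent given the hidden point $\omega$ at stage $k$. Let $\theta$ be the law of that point, and let $\alpha_\omega$ and $\beta_\omega$ be the conditional laws of the two words. Then
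\[
1-\err\le\sum_u\min\Big(2^{-k},\sum_\omega\theta(\omega)\alpha_\omega(u)\beta_\omega(u)\Big)
\le\sum_\omega\sum_u\sqrt{2^{-k}\theta(\omega)\alpha_\omega(u)\beta_\omega(u)}\le\sqrt{n2^{-k}},
\]
by the Cauchy--Schwarz inequality, first in $u$ and then in $\omega$. \qed

\subsection{Error and cost of the second discretization}\label{app:second}

Write $\I=[-1,1]$, and let $\D^k_R$ be the closed polydisc of radius $R$ about $0$ in $\mathbb C^k$. In a fixed number of variables, products, compositions, integrals, resultants and square-free parts of polynomials take a number of operations polynomial in the degrees. The last two reduce to linear algebra, see \cite{BPR}.

We also use the following theorem \cite[Theorem 5.1]{Hayman}. \emph{If $g$ is holomorphic and has no zero in the unit disc, and takes no value more than $\nu$ times, then $|g'(0)|\le4\nu|g(0)|$.}

\subsubsection{Polynomial cells}

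An \emph{atlas} in dimension $0$ consists of one trivial chart. An atlas in dimension $k$ is built from an atlas in dimension $k-1$ as follows. To each of its charts $\psi$, attach a finite, possibly empty, list of pairs of real polynomials $u^-<u^+$ on $\I^{k-1}$. For every $t\in\I^{k-1}$, the intervals $(u^-(t),u^+(t))$ must be disjoint subsets of $\I$. The new charts are
\[
\phi(t,\tau)=\Big(\psi(t),\ \tfrac{1-\tau}2u^-(t)+\tfrac{1+\tau}2u^+(t)\Big).
\]
The \emph{cells} $\phi((-1,1)^k)$ are disjoint, and each chart is injective with a positive polynomial Jacobian. If we cut $\I^k$ into equal subcubes and compose every chart with their increasing affine parametrizations, we get another atlas. It covers the same set up to measure zero.

\begin{lem}\label{lem:atlas}
Fix $k$. Let $p$ be a nonzero real polynomial of degree at most $D$ in $k$ variables, and let $\eta\in(0,1/2)$. In $(2+D+\log(1/\eta))^K$ operations, one can compute an atlas whose cells cover $\I^k$ up to volume $\eta$, and such that $p\circ\phi$ has no zero on $\D^k_2$ for any chart $\phi$. The exponent $K$ depends only on $k$.
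\end{lem}

\begin{proof}
We argue by induction on $k$, the case $k=0$ being trivial. Note that the operation count also bounds the number of charts and their degrees. Put $\gamma=1/100$.

\emph{Step 1: holomorphic roots.} Write the variables as $(x,y)\in\R^{k-1}\times\R$. Replace $p$ by the square-free part of $(y^2-1)p$, which only enlarges the zero set. Let $m$ be its degree in $y$. The resultant $\Delta(x)=\mathrm{Res}_y(p,\partial_yp)$ is a nonzero polynomial, and $p(x,\cdot)$ has $m$ simple roots whenever $\Delta(x)\neq0$.

Apply the induction hypothesis to $\Delta$ and $\eta/4$. For each resulting chart $\psi$, the roots of $p(\psi(t),\cdot)$ are holomorphic functions $z_1(t),\dots,z_m(t)$ on the open polydisc of radius $2$, since it is simply connected. They are distinct at every point, and two of them are the constants $\pm1$.

\emph{Step 2: making the gaps nearly constant.} Let $t^0\in\I^{k-1}$, $v\in\D_1^{k-1}$ and $i\ne j$. The function $g(\zeta)=(z_i-z_j)(t^0+\zeta v)$ is holomorphic and has no zero in the unit disc. Put $\tilde p(\zeta,y)=p(\psi(t^0+\zeta v),y)$. The graph of $g$ lies in the zero set of the nonzero polynomial
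\[
(\zeta,w)\mapsto\mathrm{Res}_y\big(\tilde p(\zeta,y),\tilde p(\zeta,y+w)\big),
\]
and hence in that of one of its irreducible factors. Its degree in $\zeta$ is at most $\nu=2m(D+2)D'$, where the integer $D'\ge1$ bounds the degrees of the charts.

If $g$ is not constant, this factor is not divisible by any $w-w_0$. So $g=w_0$ has at most $\nu$ solutions. This remains true with multiplicities, because a small change of $w_0$ splits multiple solutions. The theorem quoted above, applied on discs of radius $1/2$, gives $|g'/g|\le8\nu$ for $|\zeta|\le1/2$. This is also true if $g$ is constant. Hence $|g(\zeta)/g(0)-1|\le e^{0.008}-1<\gamma$ for $|\zeta|\le1/(1000\nu)$.

Cut each side of $\I^{k-1}$ into $4000\nu$ equal parts, and work with a chart $\psi$ of the refined atlas. In its coordinates, put $\zeta_i=z_i(0)$ and $h_i=z_i-\zeta_i$. We have shown that
\begin{equation}\label{eq:gap}
|h_i-h_j|\le\gamma|\zeta_i-\zeta_j|\qquad\text{on }\D^{k-1}_4 .
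\end{equation}

\emph{Step 3: moving real points with the roots.} For $y\in\I$, let $\rho(y)=\min_j|y-\zeta_j|$. Choose a nearest root $\zeta_i$, let $\zeta_{i'}$ be its complex conjugate, and set $\beta_y=(h_i+h_{i'})/2$. As the roots are simple, $z_{i'}(t)=\overline{z_i(\bar t)}$. Thus $\beta_y$ has real Taylor coefficients. Also $\beta_{\pm1}=0$. Both $\zeta_i$ and $\zeta_{i'}$ are at distance $\rho(y)$ from $y$, so \eqref{eq:gap} gives, on $\D_4^{k-1}$,
\begin{equation}\label{eq:shift}
|\beta_y-h_j|\le2\gamma|y-\zeta_j|,\qquad|\beta_y-\beta_{y'}|\le\gamma\big(\rho(y)+\rho(y')+|y-y'|\big).
\end{equation}
Taking $\zeta_j=1$ in the first inequality yields $|\beta_y|\le4\gamma$.

Let $J$ be the least integer with $32m2^{-J}\le2^{-k}\eta$. Let $u_y$ be the Taylor polynomial of $y+\beta_y$ of total degree $J+2$. By Cauchy's estimate, the homogeneous part of degree $j$ of $\beta_y$ is at most $4\gamma2^{-j}$ on $\D_2^{k-1}$. Therefore
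\begin{equation}\label{eq:taylor}
|u_y-y-\beta_y|\le\gamma2^{-J}\qquad\text{on }\D_2^{k-1}.
\end{equation}

\emph{Step 4: cutting the fibres.} Call an interval of length $l$ \emph{free} if $\rho\ge10l$ on it. Start from $\I$, which is not free, and bisect every interval that is not free and is longer than $2^{-J}$. At each length, at most $21m$ intervals are not free. The final partition therefore has at most $42m(J+2)$ intervals.

Let $[y,y']$ be one of them, of length $l\ge2^{-J}$. Its parent is not free, so $\rho\le22l$ on it. By \eqref{eq:shift} and \eqref{eq:taylor},
\begin{equation}\label{eq:length}
|u_{y'}-u_y-l|\le47\gamma l\le l/2\qquad\text{on }\D_2^{k-1}.
\end{equation}
Since $u_{\pm1}=\pm1$, the intervals $(u_y(t),u_{y'}(t))$ tile $\I$ for each $t\in\I^{k-1}$, apart from their endpoints. Attach to $\psi$ the pairs $(u_y,u_{y'})$ that come from free intervals. The others have total length at most $\frac32\cdot21m2^{-J}\le2^{-k}\eta$ in each fibre, so they remove a volume of at most $\eta/2$. The part of the base missed in Step 1 removes at most $\eta/2$ as well.

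If $[y,y']$ is free, \eqref{eq:shift} and \eqref{eq:taylor} give, on $\D_2^{k-1}$,
\[
|u_y-z_j|\ge(1-2\gamma)|y-\zeta_j|-\gamma l>9l\qquad\text{for all }j .
\]
By \eqref{eq:length}, for $|\tau|\le2$ the last coordinate of the chart differs from $u_y$ by at most $9l/4$. It is therefore never a root, and $p\circ\phi$ has no zero on $\D_2^k$.

\emph{Cost.} The degree of $\Delta$, the numbers $\nu$ and $J$, and the number of refined charts are all polynomial in $2+D+\log(1/\eta)$. Each refined chart needs one root extraction, which gives the $\zeta_i$. These roots are simple, so the Taylor coefficients of $z_i$ follow degree by degree from $p(\psi(t),z_i(t))=0$, in polynomially many operations.
\end{proof}

\subsubsection{Nested minima and integrals}

A \emph{program of depth $k$} is an expression
\[
\min_{a_0}\sum_{b_1}\int_\I\min_{a_1}\sum_{b_2}\int_\I\cdots\sum_{b_k}\int_\I\min_{a_k}\ p_\iota(t_1,\dots,t_k)\,dt_k\cdots dt_1 ,
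\]
where $\iota=(a_0,b_1,a_1,\dots,b_k,a_k)$ and the \emph{leaves} $p_\iota$ are real polynomials. Each index has a finite range that may depend on the preceding indices. Sums may be empty. The \emph{size} is the number of nodes in the tree of indices, and the \emph{mass} is $\sum_\iota\|p_\iota\|_{L^1(\I^k)}$.

The expression also makes sense for integrable leaves. As in Lemma~\ref{lem:reduce}, changing the leaves changes its value by at most the sum of the $L^1$ norms of the changes.

\begin{prop}\label{prop:program}
Fix $k$, and let $\eta\in(0,1/2)$. A program of depth $k$, size $S$, degree at most $D$ and mass $\Sigma$ can be evaluated within $\eta\Sigma$ in $(2+S+D+\log(1/\eta))^K$ operations. The exponent $K$ depends only on $k$.
\end{prop}

\begin{proof}
For $k=0$, the program is a minimum of numbers. Let $k\ge1$. Apply Lemma~\ref{lem:atlas} to the product of all nonzero differences of two leaves, allowing a missed volume $\frac\eta2(D+1)^{-2k}$. For $j\le k$, let $O_j$ be the union of the cells in dimension $j$ from which this atlas is built.

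Expansion in Legendre polynomials gives $\|p_\iota\|_\infty\le(D+1)^{2k}\|p_\iota\|_1$ on $\I^k$. So multiplying the leaves by the indicator of $O_k$ changes the value by at most $\eta\Sigma/2$.

After this truncation, the integrand of the $j$-th integral vanishes outside $O_j$. Above a point of the cell of a chart $\psi$ in dimension $j-1$, this integral is thus the sum of the integrals over the intervals attached to $\psi$. For $j=1,\dots,k$ in turn, parametrize these intervals by $\I$ and append the choice of interval to the index $b_j$. The factors $(u^+-u^-)/2$ are positive and depend only on earlier variables, so they pass through all later minima, sums and integrals. We obtain a program with the same value as the truncated one. Its leaves are the polynomials $(p_\iota\circ\phi)\,\mathrm{Jac}\,\phi$. Its mass is at most $\Sigma$, because the cells are disjoint.

All the leaves under one innermost minimum share the same chart $\phi$. The difference of two of them is either identically zero or has no zero on $\I^k$. Hence a leaf that is smallest at the origin is smallest everywhere. Keep this leaf, integrate it exactly in $t_k$, and sum over $b_k$. The result is a program of depth $k-1$, with mass at most $\Sigma$ and with polynomially bounded size and degree. Apply the induction hypothesis with $\eta/2$.
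\end{proof}

\subsubsection{Proof of Theorem~\ref{th:second}}

Let $\tilde f$ be given by Assumption~\ref{H-poly} with accuracy $\eta$, and substitute it for $f$ in \eqref{eq:nest} for the finite model. Each function under the innermost minimum changes by at most $B((1+\eta)^N-1)$ in $L^1$. So the value changes by at most $KB\eta$.

The breakpoints of the $n$ functions $\tilde f(\cdot-F(\omega))$ cut the line into polynomially many intervals, and these functions vanish on the two unbounded ones. On a product of bounded intervals, the expectation in \eqref{eq:nest} is a polynomial. It is computed by summing over at most $n^{N+1}$ paths. Split each integral along these intervals and map them affinely onto $\I$. This gives a program of depth $q-k$, with polynomially bounded size and degree, and with mass at most $|\A|^NB(1+\eta)^N$. Proposition~\ref{prop:program} evaluates it within $KB\eta$. It remains to take $\eta$ equal to a small constant multiple of $\eps$. \qed

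\subsection{Loss of the candidate strategies}\label{app:policy}

\begin{lem}\label{lem:greedy}
If the functions $\hat U_k$ are Borel and $|\hat U_k-\bar U_k|\le\eta_k$, then $0\le J_{\hat\pi}-V\le2\err+2\sum_{k=0}^q\eta_k$.
\end{lem}

\begin{proof}
The recursion for $\bar\Theta_k$ is defined for every observation sequence, so $\hat\pi$ is a policy in both models. In the finite model, $\bar\Theta_k$ is the exact filter. Telescoping \eqref{eq:DP} there gives
\[
\bar J_{\hat\pi}-\bar V=\sum_{k=0}^q\bar\E^{\hat\pi}\big[\bar U_k(\bar\Theta_k,W_k,A_k)-\bar v_k(\bar\Theta_k,W_k)\big]\le2\sum_{k=0}^q\eta_k .
\]
We conclude, as in \cite{KBY}, from $J_{\hat\pi}\le\bar J_{\hat\pi}+\err$ and $\bar V\le V+\err$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:policy}}

The two inequalities follow from Theorem~\ref{th:second} and Lemma~\ref{lem:greedy}. For Gaussian noise, Theorem~\ref{th:first}(ii) gives $\err\le\eps/4$ with $n\le K(\log(1/\eps))^{N-1}$. Apply Theorem~\ref{th:second} with $\eps/(4N(B+1))$ in place of $\eps$. Each decision needs one filter update, which takes $O(n^2)$ operations, and at most $|\A|$ calls to the algorithm. \qed

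\subsubsection{Proof of Theorem~\ref{th:original}}

\emph{The belief grid.} As functions of $\theta$, both $\bar U_k$ and $\bar v_k$ are infima, over continuation policies, of linear forms with coefficients bounded by $B$. They are thus $B$-Lipschitz in $\ell^1$, and they do not depend on the last observation. Each projection therefore adds at most $B\bar{\mathcal D}$ to the error. Backward induction gives $|\hat U_k-\bar U_k|\le(N-k+1)B\bar{\mathcal D}$. Since $2\sum_{k=0}^q(N-k+1)=N(N+3)$, Lemma~\ref{lem:greedy} proves the first claim.

\emph{Regularity of $P$.} Suppose that Assumption~\ref{H-lip} holds. Fix $a=(\ell,r)$ and $\bar\lambda>\|\lambda^\ell\|_\infty$. By thinning, the PDMP follows its flow between the points of a Poisson process of rate $\bar\lambda$. At these points it moves with the Markov kernel
\[
\tilde Qh=h+\bar\lambda^{-1}\lambda^\ell\,(Q^\ell h-h).
\]
The norm $\|\cdot\|_{BL}$ is submultiplicative. So $\tilde Q$ and the operators $h\mapsto h\circ\Phi^\ell(\cdot,t)$, $t\le r$, have norm at most some $K_3$. Given $j$ Poisson points in $[0,r]$ and their positions, the transition operator has norm at most $K_3^{2j+1}$. Averaging gives
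\[
\|Ph(\cdot,a)\|_{BL}\le K_3e^{\bar\lambda r(K_3^2-1)}\|h\|_{BL}.
\]

\emph{The Voronoi model.} Fix a continuation policy $\pi$ at stage $k$, with first decision $a$ and continuation $\pi_y$ after the observation $y$. Its cost from the hidden state $x$ is
\[
u_k^\pi(x)=\int\big[c(x,a,x')+h(x')\big]P(dx'|x,a),\qquad h(x')=\int f(y-F(x'))\,u_{k+1}^{\pi_y}(x')\,dy ,
\]
with $u_N=C$. The cost $\bar u_k^\pi$ obeys the same recursion with $\bar P$, and both are bounded by $B$.

Suppose that, uniformly over policies, $u_{k+1}$ is $K$-Lipschitz and $|u_{k+1}-\bar u_{k+1}|\le K\mathcal D$. This is true when $k+1=N$. Since $f(\cdot-F(x'))$ is Lipschitz in $L^1$, we get $\|h\|_{BL}\le K$. The bound on $P$ and the Lipschitz property of $c$ then show that $u_k^\pi$ is Lipschitz, uniformly in $\pi$. Replacing $P$ by $\bar P$ moves $x'$ by at most $\mathcal D$, which changes the integral by at most $K\mathcal D$. Replacing $u_{k+1}$ by $\bar u_{k+1}$ changes it by at most $K\mathcal D$ as well. This completes the induction. Taking $k=0$ and $x=x_0$ gives $\err\le K\mathcal D$. \qed

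\end{document}
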